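# Finite-Sample Calibration of Uncertain Naïve Bayes via a Single Correction Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order inference for naïve Bayes propagates posterior distributions of the conditional probabilities to the query. Kaplan and Hare showed that, with many nodes and little training data, the result can be both certain and wrong. This paper changes the distribution of each sampled conditional slightly and adds one exponential variable for the entire network. For a correctly specified two-class network with categorical nodes and a known class prior, the resulting quantiles are confidence limits for the true queried probability. Coverage is guaranteed at every level, for every evidence vector, any number of nodes, and any fixed training sizes. The lower limit remains valid for any number of classes. The proof rests on an identity: independent birth processes observed at different times have the law of one randomly interleaved process observed at the total time. For two classes, we also determine when calibrated inference can be informative. Let $\mu$ be the expected number of zero training counts at the observed values. If $\mu\to0$ and a Lindeberg-type condition holds, the limits are asymptotically optimal among all calibrated methods, even with a number of nodes exponential in the training size. If $\mu\to\infty$, every method that is calibrated for the given evidence over all positive conditional probabilities must usually return an unbounded interval for the log-odds.**

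***Index Terms*—Uncertain Bayesian networks, second-order probabilities, exact confidence limits, birth processes**

## I. Introduction

A fusion system that learns its likelihoods from limited data should report how far its output may be from the probability it would compute with the true likelihoods. Second-order probabilities are designed for this purpose. They give asymptotic error bars for a fixed network [2], and their intervals have shown good calibration in experiments [3], [4].

Kaplan and Hare [1] found that this calibration can fail completely in naïve Bayes. As nodes are added at a fixed training size, the second-order distribution collapses onto one class, and that class can be the wrong one. They left open how to tell when an uncertain inference is entitled to be confident.

Statistically, the task is to bound a ratio of two products of binomial parameters. The study of exact limits for such products goes back to Buehler [5]. His construction requires a global optimization over the nuisance parameters, whose computation is still being studied [6]. Sampling methods are much simpler. Fay, Proschan and Brittain [8] combine the Clopper–Pearson distributions [7] of two samples and conjecture that coverage is guaranteed; the claim is still stated as a conjecture in [9]. For weighted sums of Poisson means, Fay and Feuer [10] add one extra event of maximal weight, with coverage supported by simulation (see also [11]). The beta product procedure for survival data [12] likewise uses one extra factor.

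This paper takes the idea of a single extra event from [10], [12] and proves three results for two-class naïve Bayes with a known prior.

1. **One correction term for the whole network guarantees coverage** at all network sizes, training sizes and levels (Theorem 1). The theorem covers linear combinations of the logarithms of any number of independent binomial parameters.
2. **The guarantee is asymptotically free.** When zero counts are rare and a Lindeberg-type condition holds, no calibrated method has tighter limits to first order (Theorem 2). The number of parameters may be exponentially larger than the training size.
3. **When zero counts are common, no method can do substantially better than abstain**, if it must be calibrated for the given evidence over all positive conditional probabilities (Theorem 3).

To our knowledge, no earlier limits for this problem combine guaranteed coverage with efficiency over this range. The main tool is an exact interleaving identity for birth processes (Lemma 1). The strategy of replacing a product measure by measures on chains, one variable at a time, comes from the proof of Gaffke's conjecture by Vlassis and Thomas [13], which concerns means of nonnegative variables. Their theorem is not used here.

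Section II defines the query and calibration, and Section III gives the corrected inference. Section IV contains the theorems, which Section V illustrates. Sections VI and VII discuss their scope and conclude. The lemmas are proved in the appendices.

## II. Precise Naïve Bayes and Calibration

A parent $H\in\{0,1\}$ has $\tilde Z$ conditionally independent children, each with $K\ge2$ values. Child $i$ takes the value $k$ with probability $p_{i,h,k}>0$ when $H=h$. The classes are equally likely. Any other known prior only adds a constant to the log-odds.

Fix an evidence vector $\mathbf z$ and write $q_{i,h}=p_{i,h,z_i}$. The true query is

$$
p(h=1|\mathbf z)=\frac1{1+e^{-\mathcal L}},\qquad 
\mathcal L=\sum_{i=1}^{\tilde Z}\log\frac{q_{i,1}}{q_{i,0}} . \tag{1}
$$

Limits for $\mathcal L$ are therefore limits for the query.

Node $i$ is trained on a fixed number $N_{i,h}\ge1$ of independent samples from class $h$. Let $n_{i,h}$ count those equal to $z_i$. These counts are independent, with

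$$
n_{i,h}\sim\operatorname{Bin}(N_{i,h},q_{i,h}). \tag{2}
$$

A *lower limit* is any function $L$ of the training data, possibly randomized and possibly infinite. It is *calibrated at level* $\alpha\in(0,1)$ if

$$
P(\mathcal L<L)\le\alpha\quad\text{for all positive conditional probability tables.} \tag{3}
$$

Upper limits are defined symmetrically. The probability is over training, with $\mathbf z$ fixed. A method that satisfies (3) for every $\mathbf z$ also satisfies it for random evidence independent of the training data.

## III. Uncertain Naïve Bayes with One Correction Term

Write $P^*$ for Monte Carlo probability given the training data. The letter $E$, with or without subscripts, denotes independent standard exponential variables, and $E/0=\infty$.

Each trace in [1] samples $q_{i,h}$ from $\operatorname{Beta}(n_{i,h}+1,N_{i,h}-n_{i,h}+K-1)$. We instead sample, independently,

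$$
B_{i,h}\sim\operatorname{Beta}(n_{i,h}+1,\;N_{i,h}-n_{i,h}), \tag{4}
$$

with $B_{i,h}=1$ when $n_{i,h}=N_{i,h}$. The standard representation of exponential order statistics gives

$$
-\log B_{i,h}\overset d=\sum_{k=n_{i,h}+1}^{N_{i,h}}\frac{E_k}{k}. \tag{5}
$$

Let $m_h=\min_i n_{i,h}$. Define the central, lower and upper traces by

$$
\mathcal L^\circ=\sum_{i=1}^{\tilde Z}\log\frac{B_{i,1}}{B_{i,0}},\qquad
\mathcal L^-=\mathcal L^\circ-\frac{E}{m_1},\qquad
\mathcal L^+=\mathcal L^\circ+\frac{E}{m_0}. \tag{6}
$$

The lower limit $\underline L_\alpha$ is the $\alpha$-quantile of $\mathcal L^-$ under $P^*$. The upper limit $\overline L_\alpha$ is the $(1-\alpha)$-quantile of $\mathcal L^+$. They are infinite exactly when $m_1=0$ and $m_0=0$, respectively. A trace costs $2\tilde Z$ beta draws and one exponential draw.

Let $\hat{\mathcal L}$ be the mean of $\mathcal L^\circ$ under $P^*$, and put

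$$
v=\sum_{i,h}\sum_{k=n_{i,h}+1}^{N_{i,h}}k^{-2},\qquad
\tau=\sum_{i,h}\sum_{k=n_{i,h}+1}^{N_{i,h}}k^{-3}. \tag{7}
$$

By (5), $v$ is the variance of $\mathcal L^\circ$.

## IV. Theory

The analysis views each training count as the state of a process observed at an unknown time.

A *birth process* $A$ on $\{0,\dots,r\}$ has rates $\lambda_0,\dots,\lambda_{r-1}>0$ and $\lambda_r=0$. Its passage times and state are

$$
T_a=\sum_{k<a}\frac{E_k}{\lambda_k},\qquad A(t)=\max\{a:T_a\le t\}.
$$

Thus $T_0=0$ and $T_{r+1}=\infty$. With rates $\lambda_a=N-a$, the process counts how many of $N$ unit exponential lifetimes have ended. Hence $N-A(-\log q)$ is $\operatorname{Bin}(N,q)$. When this count equals $n$, the passage time $T_{N-n}$ has the law (5), and the next rate is $n$.

A *schedule* $\gamma$ for independent birth processes $A_1,\dots,A_d$ is a sequence of indices in $\{1,\dots,d\}$. The scheduled process $X^\gamma$ starts at $(0,\dots,0)$. It runs the first named process until that process jumps, holding the others still, then does the same with the next named process, and so on. If the named process is already in its last state, nothing moves again. Only finitely many different scheduled processes arise. Each follows a fixed lattice path and has three properties:

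- **(S1)** Its number of jumps is a birth process, and this number determines its state.
- **(S2)** It reaches a point $\mathbf a$ of its path at time $\sum_jT_{j,a_j}$.
- **(S3)** Its rate at $\mathbf a$ is one of the rates $\lambda_{j,a_j}$.

The first lemma replaces many unknown times by their sum.

**Lemma 1.** *Let $A_1,\dots,A_d$ be independent birth processes and let $t_1,\dots,t_d>0$. There is a random schedule $\Gamma$, independent of the holding times, such that*

$$
\big(A_1(t_1),\dots,A_d(t_d)\big)\overset d=X^\Gamma(t_1+\dots+t_d). \tag{8}
$$

*Proof.* See Appendix A. □

The individual times affect only the law of $\Gamma$. A guarantee that holds for every fixed schedule is therefore free of nuisance parameters. The second lemma handles a difference of two times.

**Lemma 2.** *Let $A,A'$ be independent birth processes with passage times $T_a,T'_b$, and let $t,t'\ge0$. Put $\pi(a,b)=P(T_a-T'_{b+1}\le t-t')$. Then, for all $\alpha\in(0,1)$,*

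$$
P\big(\pi(A(t),A'(t'))\le\alpha\big)\le\alpha .
$$

*Proof.* See Appendix B. □

We state the main theorem with general weights, which are needed for multiple classes.

**Theorem 1.** *Let $n_j\sim\operatorname{Bin}(N_j,q_j)$, $j=1,\dots,d$, be independent, with $0<q_j<1$. Let $c_j$ be fixed real weights, at least one of them positive. Draw $B_j$ as in (4) and put*

$$
\theta=\sum_jc_j\log q_j,\qquad
\theta^-=\sum_jc_j\log B_j-E\max_{j:\,c_j>0}\frac{c_j}{n_j}.
$$

*Then, for all $\alpha\in(0,1)$,*

$$
P\big(P^*(\theta^-\le\theta)\le\alpha\big)\le\alpha. \tag{9}
$$

*In particular, in the model of Section II, for every network size, evidence vector and choice of training sizes,*

$$
P(\mathcal L<\underline L_\alpha)\le\alpha,\qquad P(\mathcal L>\overline L_\alpha)\le\alpha. \tag{10}
$$

*Proof.* Discard zero weights. Represent $N_j-n_j$ as a birth process with rates $(N_j-a)/|c_j|$, observed at time $t_j=-|c_j|\log q_j$. Let $t$ be the sum of these times over the negative weights and $t'$ the sum over the positive weights. Then $\theta=t-t'$.

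The probability in (9) depends only on the law of the counts. By Lemma 1, we may generate the two groups of counts using independent random schedules. Condition on both schedules. By (S1), the counts are then determined by $a=A(t)$ and $b=A'(t')$ for two independent birth processes. If no weight is negative, let $A$ have a single state.

By (5) and (S2), the law of $\sum_jc_j\log B_j$ under $P^*$ is that of $T_a-T'_b$, computed from fresh holding times. By (S3), $T'_{b+1}-T'_b$ is an independent exponential variable with mean $c_j/n_j$ for some $j$ with $c_j>0$. This mean is at most the maximum in $\theta^-$. Therefore

$$
P^*(\theta^-\le\theta)\ge\pi(a,b).
$$

Lemma 2 proves (9) given the schedules, and averaging proves it unconditionally.

Weights $+1$ on class 1 and $-1$ on class 0 give $\theta=\mathcal L$ and $\theta^-=\mathcal L^-$. The event $\mathcal L<\underline L_\alpha$ implies $P^*(\mathcal L^-\le\mathcal L)\le\alpha$, which proves the first bound in (10). Exchanging the classes proves the second. □

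Finite simulation does not weaken the guarantee. By (9), $\pi^-=P^*(\mathcal L^-\le\mathcal L)$ is stochastically at least as large as a uniform variable. The $k$-th smallest of $S$ lower traces therefore exceeds $\mathcal L$ with probability at most

$$
\int_0^1P(\operatorname{Bin}(S,u)<k)\,du=\frac{k}{S+1}.
$$

The first corollary bounds the false declarations found in [1], uniformly in the size of the network.

**Corollary 1.** *Let $0<\alpha,\beta<1/2$ and $\ell=\log((1-\beta)/\beta)$. Declare class 1 if $\underline L_\alpha\ge\ell$, declare class 0 if $\overline L_\alpha\le-\ell$, and otherwise abstain. If $(H,\mathbf z)$ is drawn from the network independently of training, a false declaration has probability at most $\alpha+\beta$.*

*Proof.* Condition on $\mathbf z$. A class with $p(h|\mathbf z)<1-\beta$ is declared with probability at most $\alpha$, and so contributes at most $\alpha(1-p(h|\mathbf z))$ to the error. These contributions total at most $\alpha$. At most one class has $p(h|\mathbf z)\ge1-\beta$, and it contributes at most $\beta$. □

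The next corollary shows that the actual level is close to the nominal level whenever the correction is small relative to the spread of the traces.

**Corollary 2.** *Let $\Delta=(1/m_0+1/m_1)/\sqrt v$, with $\Delta=\infty$ if $m_0m_1v=0$. For $0<\epsilon<\alpha<1$, both probabilities in (10) are at least $\alpha-\epsilon-P(\Delta>\epsilon)$.*

*Proof.* A log-concave density on the line with variance $v$ is bounded by $v^{-1/2}$ [15, Lemma 5.5]. When $v>0$ this applies to $\mathcal L^\circ$, a sum of independent signed exponentials. With $\pi^+=P^*(\mathcal L^+\ge\mathcal L)$, conditioning on $E$ in (6) gives

$$
\pi^-+\pi^+-1=P^*(\mathcal L^-\le\mathcal L\le\mathcal L^+)\le\Delta .
$$

By (9), the event $\pi^+>1-\alpha+\epsilon$ has probability at least $\alpha-\epsilon$. On this event, $\Delta\le\epsilon$ forces $\pi^-<\alpha$, and hence $\mathcal L<\underline L_\alpha$. The upper limit is symmetric. □

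**Corollary 3.** *Suppose there are finitely many classes, at least two, with known positive priors $\omega_h$. Put $\Theta_h^\circ=\log\omega_h+\sum_i\log B_{i,h}$. The $\alpha$-quantile of*

$$
\mathcal L^-=\Theta_1^\circ-\frac E{m_1}-\log\sum_{h\ne1}e^{\Theta_h^\circ}
$$

*is a lower limit, calibrated at level $\alpha$, for the true log-odds $\mathcal L$ of class 1.*

*Proof.* Let $\Theta_h=\log\omega_h+\sum_i\log q_{i,h}$, and for $h\neq1$ let $w_h=e^{\Theta_h}/\sum_{g\ne1}e^{\Theta_g}$. Jensen's inequality gives

$$
\log\sum_{h\ne1}e^{\Theta_h^\circ}-\log\sum_{h\ne1}e^{\Theta_h}\ge\sum_{h\ne1}w_h(\Theta_h^\circ-\Theta_h).
$$

Use weight $1$ on class 1 and weight $-w_h$ on each other class in Theorem 1. These weights do not depend on the data. The inequality shows that $\mathcal L^--\mathcal L\le\theta^--\theta$, so (9) applies. □

We return to two classes and ask how tight calibrated limits can be. Define

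$$
\mu_h=\sum_i(1-q_{i,h})^{N_{i,h}},\qquad
\sigma^2=\sum_{i,h}\frac{1-q_{i,h}}{N_{i,h}q_{i,h}},\qquad
\nu=\min_{i,h}N_{i,h}q_{i,h}, \tag{11}
$$

and let $\mu=\mu_0+\mu_1$. Thus $\mu$ is the expected number of zero counts and $\sigma^2$ is the Cramér–Rao variance for $\mathcal L$. We write $j$ for a pair $(i,h)$ and $\sigma_j^2$ for its term in $\sigma^2$.

Consider any sequence of networks, evidence vectors and training sizes with

$$
\mu\to0,\qquad \sigma\nu\to\infty. \tag{12}
$$

The second condition says that a single training sample has negligible influence on the scale $\sigma$. No other relation between the network size and the training sizes is required.

**Lemma 3.** *Under (12), $v/\sigma^2\to1$, $\tau/\sigma^3\to0$ and $\sigma\min(m_0,m_1)\to\infty$, all in probability.*

*Proof.* See Appendix C. □

**Theorem 2.** *Assume (12), fix $\alpha\in(0,1)$, and let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Then $(\hat{\mathcal L}-\mathcal L)/\sigma\Rightarrow\mathcal N(0,1)$ and*

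$$
\underline L_\alpha=\hat{\mathcal L}-\zeta_\alpha\sigma+o_P(\sigma),\qquad
\overline L_\alpha=\hat{\mathcal L}+\zeta_\alpha\sigma+o_P(\sigma). \tag{13}
$$

*Moreover, for every sequence of lower limits $L$ calibrated at level $\alpha$ and every $x>0$,*

$$
\limsup P(L>\mathcal L-x\sigma)\le\Phi(x-\zeta_\alpha)=\lim P(\underline L_\alpha>\mathcal L-x\sigma). \tag{14}
$$

*The symmetric statement holds for upper limits.*

*Proof.* By (5) and the Berry–Esseen theorem, the distribution function of $(\mathcal L^\circ-\hat{\mathcal L})/\sqrt v$ under $P^*$ is within $C\tau/v^{3/2}$ of $\Phi$, for an absolute constant $C$. Lemma 3 makes this bound vanish and makes both corrections in (6) negligible relative to $\sigma$. This proves (13) for every $\alpha$.

Put $Y=(\hat{\mathcal L}-\mathcal L)/\sigma$. Combining (13) with (10) at all levels gives, for every real $y$,

$$
\limsup P(Y>y)\le1-\Phi(y),\qquad \limsup P(Y<y)\le\Phi(y).
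$$

Hence $Y\Rightarrow\mathcal N(0,1)$, and the equality in (14) follows.

For the inequality, put $\delta_j=x\sigma_j^2/\sigma$. Replace $q_j$ by $q_j'=q_je^{-\delta_j}$ in class 1 and by $q_j'=q_je^{\delta_j}$ in class 0. Rescale the other entries of each table proportionally. Since

$$
\delta_j\le \frac{x(1-q_j)}{\sigma\nu},
$$

the new tables are eventually positive. Their log-odds are $\mathcal L-x\sigma$.

Each training sample contributes a factor $1+\xi$ to the likelihood ratio $R$ of the new tables to the old. Here $\xi=(q_j'-q_j)/q_j$ if the sample matches the evidence, and $\xi=-(q_j'-q_j)/(1-q_j)$ otherwise. Under the old tables, these variables are independent, centered and uniformly $o(1)$. Their total variance is

$$
\sum_j\frac{N_j(q_j'-q_j)^2}{q_j(1-q_j)}=(1+o(1))\sum_j\frac{\delta_j^2}{\sigma_j^2}\to x^2 .
$$

Expanding the logarithm and applying the Lindeberg theorem gives $\log R\Rightarrow\mathcal N(-x^2/2,x^2)$.

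Let $D=\{L>\mathcal L-x\sigma\}$. Calibration at the new tables gives $\mathbb E[R\mathbf 1_D]\le\alpha$. Therefore, for any $\kappa>0$,

$$
P(D)\le\kappa\alpha+\mathbb E(1-\kappa R)_+ .
$$

With $\kappa=e^{x\zeta_\alpha-x^2/2}$, the right side converges to $\Phi(x-\zeta_\alpha)$. □

The limit $\underline L_\alpha$ is $-\infty$ as soon as one observed value is absent from the class-1 training data. The last theorem shows that every calibrated method largely shares this behavior. The argument is of the type used by Gleser and Hwang [14].

**Theorem 3.** *Let $L$ be any lower limit calibrated at level $\alpha$ in the sense of (3). For all positive tables,*

$$
P(L>-\infty,\ \underline L_\alpha=-\infty)\le\alpha\mu_1,\qquad
P(L>-\infty)\le\alpha+\frac1{2\sqrt{\mu_1}} . \tag{15}
$$

*The symmetric bounds hold for upper limits, with $\mu_0$. In particular, calibrated lower and upper limits are both finite with probability at most $\alpha+(2\mu)^{-1/2}$.*

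*Proof.* Let one entry $q_{i,1}$ tend to zero, rescaling the rest of its table proportionally. The log-odds tend to $-\infty$. The law of the training data converges in total variation to the original law conditioned on $n_{i,1}=0$. Calibration therefore gives $P(L>y\mid n_{i,1}=0)\le\alpha$ for every real $y$, and hence also for $y=-\infty$.

Let $W$ be the number of zero counts in class 1. Multiplying by $P(n_{i,1}=0)$ and summing over $i$ gives

$$
\mathbb E[W\mathbf 1_{\{L>-\infty\}}]\le\alpha\mu_1 .
$$

The first bound follows because $\underline L_\alpha=-\infty$ exactly when $W\ge1$. Since $\mathbb EW=\mu_1$ and $\operatorname{Var}W\le\mu_1$, we also have

$$
P(L>-\infty)\le\alpha+\mathbb E(1-W/\mu_1)_+=\alpha+\tfrac12\mathbb E|1-W/\mu_1|\le\alpha+\frac1{2\sqrt{\mu_1}}.
$$

The last claim uses $\max(\mu_0,\mu_1)\ge\mu/2$. □

## V. Examples

The first three examples use the tables of [1], with $\mathbf p_1=[.3,.7]^T$ and $\mathbf p_0=[.1,.9]^T$ at every node.

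*False certainty.* With two training samples per class and $H=1$, all 10,000 traces in [1] declare the wrong class after about 6,000 nodes. Under (6), class 0 can be declared only if $m_0\ge1$. A node has a zero class-0 count with probability $.3(.9)^2+.7(.1)^2=.25$, so a false declaration has probability at most $(.75)^{\tilde Z}$. Similarly, $P(m_1\ge1)=(.79)^{\tilde Z}$. The reported interval for the query thus becomes $[0,1]$, in line with Theorem 3.

*A sharp training threshold.* Let all training sizes equal $N$, and let the first value occur at a fraction of the nodes bounded away from zero. Then $\mu$ has order $\tilde Z(.9)^N$ and $\sigma\nu$ has order $(\tilde ZN)^{1/2}$. Put

$$
N^*=\frac{\log\tilde Z}{\log(10/9)} .
$$

If $N-N^*\to+\infty$, Theorem 2 applies and the limits are optimal. If $N-N^*\to-\infty$, any calibrated interval for $\mathcal L$ is unbounded with probability at least $1-\alpha-o(1)$. The transition takes only a bounded number of additional samples per node.

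*Correcting once rather than at every node.* Use $N$ samples from class 0, $2N$ from class 1, and $\tilde Z=N^2$ nodes. Then (12) holds and $\sigma$ has order $\sqrt N$. By the representation in (5), a trace of [1] has the law of

$$
\mathcal L^\circ+\sum_{i=1}^{\tilde Z}\left(\frac{E_{i,0}}{N+1}-\frac{E_{i,1}}{2N+1}\right).
$$

The added sum has mean asymptotic to $N/2$ and bounded variance. Central intervals from these traces therefore have coverage tending to zero.

Using the Clopper–Pearson distribution at every node instead gives the lower trace $\mathcal L^\circ-\sum_iE_i/n_{i,1}$. This is calibrated by Theorem 1, but its limit lies at a distance of order $N$ from $\mathcal L$. The single correction in (6) gives guaranteed coverage at the optimal distance, of order $\sqrt N$.

*The level is attained.* For any network size and training sizes, choose a class-1 entry with the smallest training size $N$. Set it to $(\alpha-\epsilon)^{1/N}$, and let all other $q_{i,h}$ tend to one. With probability tending to $\alpha-\epsilon$, every count equals its training size. In that case $\underline L_\alpha=(\log\alpha)/N>\mathcal L$. Hence the supremum over tables of the error probability in (10) is exactly $\alpha$.

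## VI. Discussion

Kaplan and Hare suggested tracking the training sizes and the number of nodes alongside the second-order distribution. Theorem 1 shows that, once the traces are drawn from (4), it suffices to track the two smallest counts $m_0$ and $m_1$. Lemma 1 explains why. The nodes of a class behave as one birth process, and only its final holding time is unfinished when it is observed.

Their calculation also motivates (4). It shows that the mean of $\log B$ over training and sampling is $-\sum_{k=1}^N(1-q)^k/k$. For fixed $q$, this differs from $\log q$ by an amount exponentially small in $N$. Their Dirichlet prior adds a term of order $1/N$ at each node, and these terms accumulate when training is imbalanced.

Theorem 1 is not specific to classification. With all weights equal to one, it gives an explicit lower confidence limit for the reliability of a series system with any number of independently tested components.

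The results have several restrictions. They assume independent counts, fixed training sizes and a known class prior. With more than two classes, only the lower limit is established. Theorem 3 concerns the value of the query at a given evidence vector, with no known positive floor on the conditional probabilities. It does not rule out accurate classification, or informative limits whose coverage is required only on average over the evidence.

## VII. Conclusion

For two-class categorical naïve Bayes with a known prior, one exponential correction turns second-order Monte Carlo inference into a procedure with guaranteed finite-sample coverage. The expected number of zero counts determines what such a guarantee permits. When it vanishes and no training sample dominates, the corrected limits are asymptotically optimal. When it diverges, every calibrated method must usually leave the log-odds unbounded. Hidden nodes and continuous observations remain to be treated.

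## Appendix A
## Proof of Lemma 1

We first record a monotonicity property, which is also used in Appendix B. For a birth process, put $f_a(x)=P(A(x)=a)$ for $x\ge0$ and $f_a(x)=0$ for $x<0$. On $(0,\infty)$ these functions are positive and satisfy

$$
f_a'=\lambda_{a-1}f_{a-1}-\lambda_af_a, \tag{16}
$$

where terms with index $-1$ are zero. For $1\le a\le r$, the density of $T_a$ is $\lambda_{a-1}f_{a-1}$.

For $a<r$, the function $f_a$ is proportional to a convolution of exponential densities, so it is log-concave. Thus $f_a(x-s)/f_a(x)$ is nondecreasing in $x>0$ for each $s\ge0$. It follows that

$$
\frac{f_{a+1}(x)}{f_a(x)}=\lambda_a\int_0^\infty\frac{f_a(x-s)}{f_a(x)}e^{-\lambda_{a+1}s}\,ds
\quad\text{is nondecreasing in }x>0. \tag{17}
$$

We will also use the elementary fact that reweighting a density by a nondecreasing function cannot increase the fraction of its mass to the left of a given point.

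*Two processes.* Let the second process have rates $\lambda_b'$ and state probabilities $g_b$. Put $t=t_1+t_2$ and define

$$
I(a,b)=\int_0^tf_a(x)g_b(t-x)\,dx,\qquad
\rho(a,b)=\frac1{I(a,b)}\int_0^{t_1}f_a(x)g_b(t-x)\,dx .
$$

Set $\rho(-1,b)=1$ and $\rho(a,-1)=0$ for $a,b\ge0$. By (17), $\rho$ is nonincreasing in $a$ and nondecreasing in $b$.

Draw one uniform variable $V$ on $(0,1]$. At the state $(a,b)$, run the first process if $V\le\rho(a,b)$, and run the second otherwise. This defines the random schedule. Its path contains $(a,b)$ exactly when

$$
\rho(a,b-1)<V\le\rho(a-1,b). \tag{18}
$$

To see this, use induction on $a+b$, starting from the origin. Arrival from $(a-1,b)$ corresponds to $\rho(a-1,b-1)<V\le\rho(a-1,b)$. Arrival from $(a,b-1)$ corresponds to $\rho(a,b-1)<V\le\rho(a-1,b-1)$. The union of these intervals is (18). On an axis only one arrival is possible, and the conventions give the same formula.

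Fix $(a,b)$. Suppose the path contains this state and runs the first process there. The probability of occupying the state at time $t$ is then

$$
u_1=P(T_a+T_b'\le t<T_{a+1}+T_b')=
\begin{cases}\lambda'_{b-1}I(a,b-1),&b\ge1,\\ f_a(t),&b=0.\end{cases}
$$

If it runs the second process there, the probability is

$$
u_2=\begin{cases}\lambda_{a-1}I(a-1,b),&a\ge1,\\ g_b(t),&a=0.\end{cases}
$$

By (18),

$$
P\big(X^\Gamma(t)=(a,b)\big)=u_1[\rho(a,b)-\rho(a,b-1)]+u_2[\rho(a-1,b)-\rho(a,b)]. \tag{19}
$$

Now let $w(x)=f_a(x)g_b(t-x)$. By (16),

$$
w'(x)=\lambda_{a-1}f_{a-1}(x)g_b(t-x)-\lambda'_{b-1}f_a(x)g_{b-1}(t-x)+(\lambda_b'-\lambda_a)w(x).
$$

The boundary values are $w(0)=\mathbf 1_{\{a=0\}}g_b(t)$ and $w(t)=\mathbf 1_{\{b=0\}}f_a(t)$. Integrating over $[0,t_1]$ and over $[0,t]$ gives

$$
\begin{aligned}
w(t_1)&=u_2\rho(a-1,b)-u_1\rho(a,b-1)+(\lambda_b'-\lambda_a)I(a,b)\rho(a,b),\\
0&=u_2-u_1+(\lambda_b'-\lambda_a)I(a,b).
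\end{aligned}
$$

Subtract $\rho(a,b)$ times the second equation from the first. The right side becomes (19), and the left side is $w(t_1)=f_a(t_1)g_b(t_2)$. This proves (8) for $d=2$.

*Any number of processes.* The case $d=1$ is immediate. For $d>2$, represent the first $d-1$ processes by induction and condition on their schedule. By (S1), they form one birth process observed at time $t_1+\dots+t_{d-1}$. Apply the two-process result to this process and $A_d$. A schedule for this pair specifies a schedule for all $d$ processes. Averaging over the first schedule proves (8). □

## Appendix B
## Proof of Lemma 2

Let the last states of the two processes be $r$ and $r'$, and use the notation of Appendix A. Put

$$
\delta=t-t',\qquad x_0=\max(0,\delta),\qquad G(a,b)=P(T_a\le T_b'+\delta).
$$

Then $t\ge x_0$ and $\pi(a,b)=G(a,b+1)$. The function $G$ is nonincreasing in $a$ and nondecreasing in $b$, and $\pi(a,r')=1$.

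We may assume that the set $\mathcal R=\{(a,b):\pi(a,b)\le\alpha\}$ is nonempty. By monotonicity it has the form

$$
\mathcal R=\{(a,b):0\le b\le c,\ a_b\le a\le r\},\qquad a_0\le\dots\le a_c,\quad c<r'.
$$

Set $a_{c+1}=r+1$. For $x\ge x_0$, define

$$
u(x)=P\big((A(x),A'(x-\delta))\in\mathcal R\big)=\sum_{b=0}^cP(T_{a_b}\le x)\,g_b(x-\delta).
$$

We must show that $u(t)\le\alpha$. We do so by writing $u(t)$ as an average of values of $G$ on the boundary of $\mathcal R$.

By (16) and summation by parts, for $x>x_0$,

$$
u'(x)=\sum_{b=0}^cg_b(x-\delta)\left[\lambda_{a_b-1}f_{a_b-1}(x)-\lambda_b'\sum_{a=a_b}^{a_{b+1}-1}f_a(x)\right]. \tag{20}
$$

Consider the staircase that starts at $(a_0,0)$. For $b=0,\dots,c$, it steps up from $(a_b,b)$ to $(a_b,b+1)$ and then moves right, in unit steps, to $(a_{b+1},b+1)$. Since $G(a_b,b+1)\le\alpha$, monotonicity gives $G\le\alpha$ at every vertex.

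Delete any initial upward steps on the axis $a=0$, whose terms in (20) vanish. Call the remaining vertices $y_0,\dots,y_J$. Each remaining step corresponds to one term of (20), and the integral of that term over $(x_0,\infty)$ is the increment of $G$ along the step. Indeed, for an upward step from $(a,b)$, where $a\ge1$, the integral is

$$
P(T_b'+\delta\le T_a<T_{b+1}'+\delta)=G(a,b+1)-G(a,b).
$$

For a rightward step from $(a,b+1)$, it is

$$
-P(T_a\le T'_{b+1}+\delta<T_{a+1})=G(a+1,b+1)-G(a,b+1).
$$

Ties have probability zero in both cases.

Next, $u(x_0)=G(y_0)$. There are two cases.

- If $y_0=(a_0,0)$ with $a_0\ge1$, both sides equal $P(T_{a_0}\le\delta)$, which is zero when $\delta\le0$.
- If $y_0=(0,b)$ with $b\ge1$, then $G(0,b)\le\alpha<1$ forces $\delta<0$. Hence $x_0=0$ and $u(0)=P(A'(-\delta)<b)=G(0,b)$.

Let $\rho_j$ be the fraction of the integral for step $j$ that comes from $(x_0,t]$. If this step ends at $y_j=(a,b)$, its term in (20) is a nonzero constant multiple of

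$$
f_{a-1}(x)\,g_{b-1}(x-\delta).
$$

Both indices are nondecreasing along the staircase. By (17), $\rho_1\ge\dots\ge\rho_J$. Setting $\rho_0=1$ and $\rho_{J+1}=0$, we obtain

$$
u(t)=G(y_0)+\sum_{j=1}^J\rho_j\,[G(y_j)-G(y_{j-1})]=\sum_{j=0}^J(\rho_j-\rho_{j+1})\,G(y_j).
$$

The weights are nonnegative and sum to one, and each $G(y_j)\le\alpha$. Hence $u(t)\le\alpha$. □

## Appendix C
## Proof of Lemma 3

Let $n_y\sim\operatorname{Bin}(N,y)$. Shifting the index in the binomial sum gives, for each integer $s\ge1$,

$$
\mathbb E\frac1{(n_y+1)\cdots(n_y+s)}\le\frac1{(N+1)\cdots(N+s)\,y^s}. \tag{21}
$$

Put $Y_y=Ny/n_y$ if $n_y\ge1$, and $Y_y=0$ otherwise. Since $n^{-2}\le6/((n+1)(n+2))$ for $n\ge1$, (21) gives $\mathbb EY_y^2\le6$.

Take $N=N_j$ and $y\ge q_j$. Once $\mu<1$,

$$
\operatorname{Var}\!\left(\frac{n_y}{Ny}\right)\le\sigma_j^2\le\frac1{\log(1/\mu)},
$$

because $\log(1/\mu)\le-N_j\log(1-q_j)\le N_jq_j/(1-q_j)$. Thus $Y_y\to1$ in probability, uniformly in $j$ and $y\in[q_j,1]$. The second moment bound then gives $\mathbb EY_y\to1$ with the same uniformity.

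For $1\le k\le N$, the derivative of $P(n_y<k)$ in $y$ is $-kP(n_y=k)/y$. Therefore

$$
\mathbb E\sum_{k=n_j+1}^{N_j}k^{-s}=\int_{q_j}^1\mathbb E\big[n_y^{1-s};\,n_y\ge1\big]\frac{dy}y .
$$

Also $\sigma_j^2=\int_{q_j}^1dy/(N_jy^2)$. Taking $s=2$ and $s=3$ and summing over $j$ yields

$$
\mathbb Ev=(1+o(1))\sigma^2,\qquad \mathbb E\tau\le6\sigma^2/\nu .
$$

By (12) and Markov's inequality, $\tau/\sigma^3\to0$ in probability.

For any function $F$ of a $\operatorname{Bin}(N,q)$ variable, the Efron–Stein inequality [16] gives

$$
\operatorname{Var}F\le Nq(1-q)\,\mathbb E\big(F(n'+1)-F(n')\big)^2,\qquad n'\sim\operatorname{Bin}(N-1,q).
$$

For the $j$-th term of $v$, the squared increment is $(n'+1)^{-4}$, which is at most $24/((n'+1)\cdots(n'+4))$. By (21), its expectation is at most $24/(N_jq_j)^4$. Summing over the independent terms gives

$$
\operatorname{Var}v\le24\sigma^2/\nu^2=o(\sigma^4).
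$$

Hence $v/\sigma^2\to1$ in probability.

Finally, all counts are positive with probability at least $1-\mu$. On that event, each count satisfies either $n_j=N_j\ge\nu$ or $1/n_j\le2/(n_j+1)\le2\tau^{1/3}$. Thus

$$
\frac1{\min(m_0,m_1)}\le\max\{1/\nu,\ 2\tau^{1/3}\}=o_P(\sigma). \qquad\square
$$
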